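\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\eps{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Steepest descent follows the regularization path\\ of every tame convex risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a smooth convex risk whose infimum is finite but not attained, and which is \emph{tame}, for instance built from polynomials, exponentials, logarithms and eigenvalues. Every such risk determines a convex set, its \emph{margin body}. In every tame norm, steepest descent with vanishing steps reaches each risk level with asymptotically the least possible norm, and its direction approaches the minimum-norm points of this body. For gradient descent, constant steps are allowed, and one scalar differential equation gives the norm, the gradient and the excess risk up to a factor $1+o(1)$.

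For logistic regression with noncommuting matrix data, this law reveals a gap. Either gradient descent follows a maximum margin direction with excess risk of order $1/t$, or the excess risk is at least of order $t^{-1/3}$, and the limiting margin can be zero. The worst rate at singularity degree $k$ is exactly $t^{-1/(2^{k+1}-1)}$.
\end{abstract}

\section{Introduction}

Given a convex risk $\cR:\R^d\to\R$ and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, \emph{steepest descent} starts from any $w_0$ and sets
\[
 w_{j+1}:=w_j-\eta_j\|\nabla\cR(w_j)\|_*\,d_j,
 \qquad d_j\in\argmax_{\|y\|\le1}\ip{\nabla\cR(w_j)}{y}.
\]
The $\ell_2$ norm gives gradient descent, the $\ell_1$ norm gives boosting, and the $\ell_\infty$ and spectral norms give sign descent and spectral descent. In classification and maximum likelihood problems, $\bar\cR:=\inf\cR$ is often not attained. The iterates then diverge, and the questions are where they go and how fast.

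\citet{JT18} treated gradient descent for logistic regression on arbitrary data. The iterates follow a ray whose direction maximizes the margin on the separable part of the data, and the constrained optima
\[
 \bar w_t\in\argmin\{\cR(w):\|w\|\le\|w_t\|\}
\]
do the same. Their proof rests on the polyhedral structure of a finite sample, the exponential tail of the loss, and the Euclidean norm. Later work changed the loss or the norm, each time with an argument suited to the new setting. It has remained unclear whether the agreement of $w_t$ and $\bar w_t$ is a general fact about convex minimization, and what should replace the margin when there is no polyhedral structure.

Convexity alone does not suffice, as the direction of gradient descent can oscillate forever \citep{JDST20,BP20}. This paper shows that it is enough to add \emph{tameness}, meaning definability in an o-minimal structure (Section~\ref{sec:notation}). The answer involves three objects. The \emph{profile}
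\[
 \phi(B):=\min\{\cR(w):\|w\|\le B\}-\bar\cR
\]
is the excess risk along the regularization path. The \emph{clock} $b$ is the scalar gradient flow $\dot b=-\phi'(b)$ with $b(0)=0$. The \emph{margin body} $K$ is the limit, as $\eps\to0$, of the sublevel sets $\{\cR\le\bar\cR+\eps\}$ rescaled to lie at distance one from the origin.

\begin{theorem}[Simplification of Theorems~\ref{thm:risk} and \ref{thm:param} and Corollary~\ref{cor:matrix}]\label{thm:main}
Let $\cR$ and $\|\cdot\|$ be tame. Let $\cR$ be convex, $C^2$, and $\beta$-smooth on $\{\cR\le\cR(w_0)\}$, with a finite unattained infimum. Suppose $\sup_j\eta_j<2/\beta$ and $\tau_t:=\sum_{j<t}\eta_j\to\infty$. If the norm is not Euclidean, suppose also $\eta_j\to0$.
\begin{enumerate}
\item \textbf{(Risk.)} $\cR(w_t)-\bar\cR\le(1+o(1))\,\phi(b(\tau_t))$, with equality for gradient descent.
\item \textbf{(Parameters.)} The iterates satisfy
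\[
 \|w_t\|\sim\min\{\|w\|:\cR(w)\le\cR(w_t)\}\sim b(\tau_t).
\]
All limit points of $w_t/\|w_t\|$ and $\bar w_t/\|\bar w_t\|$ are minimum-norm points of $K$.
\item \textbf{(Matrix logistic regression.)} Let $\cR(w)=\tr\ell(A_0+\sum_iw^{(i)}A_i)$, with symmetric matrices $A_i$ and the logistic or exponential loss $\ell$. Let $k$ be the singularity degree of the data. Gradient descent is in exactly one of three regimes:
\[
\begin{array}{l|c|c|l}
 &\cR(w_t)-\bar\cR&\|w_t\|&\text{direction}\\ \hline
 k=1,\text{ uncoupled}&\sim1/(\gamma^2\tau_t)&\sim\ln(\tau_t)/\gamma&\text{maximum margin}\\
 k=1,\text{ coupled}&\sim(\kappa^2/(3\tau_t))^{1/3}&\sim(3\kappa\tau_t)^{1/3}&\text{maximum harmonic margin}\\
 k\ge2&\tau_t^{-1/(2p+1)+o(1)}&\tau_t^{p/(2p+1)+o(1)}&\text{a facial reduction step}
\end{array}
\]
Here $\gamma$ and $\kappa$ are values of explicit convex programs, and $p\in[1,2^k-1]$ is rational. The value $p=2^k-1$ occurs for every $k$.
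\end{enumerate}
\end{theorem}

The first two parts assume no separability, no tail condition and no linear model. They reduce the leading behavior of the algorithm to a question about sublevel sets. For ordinary logistic regression on any data with no minimizer, gradient descent has excess risk $(1+o(1))/(\gamma^2\tau_t)$. Moreover, the directional conclusion of \citet{JT18} holds in every tame norm, with their step sizes. The third part shows that their optimal ray depends on commutativity: one off-diagonal entry can destroy it.

The remaining sections are as follows.

\paragraph{Problem structure (Section~\ref{sec:struct}).}
The margin body is constructed and illustrated on examples. These lead to a classification of matrix data.

\paragraph{Risk convergence (Section~\ref{sec:risk}).}
The risk is reparameterized by the inverse of its own profile. The main lemma says that the resulting function has gradient norm at least one, up to an integrable error.

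\paragraph{Parameter convergence (Section~\ref{sec:param}).}
Since that constant is exactly one, the descent path wastes a vanishing fraction of its length. This determines its norm and direction.

\paragraph{Related work (Section~\ref{sec:related}).}
The last section compares with earlier results and records what is left open.

\subsection{Notation}\label{sec:notation}

The Euclidean and Frobenius norms are written $|\cdot|$, and $w^{(i)}$ is a coordinate of $w$. The relation $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ lies between positive constants. Constants may depend on the problem. Sets $K_\eps$ \emph{converge} to $K$ as $\eps\to0$ if every point of $K$ is a limit of points of $K_\eps$, and $K$ contains all limit points of sequences $u_j\in K_{\eps_j}$ with $\eps_j\to0$.

Fix an o-minimal expansion of $(\R,+,\cdot,\exp)$, and call its definable sets and maps \emph{tame}. By \citet{W96}, one may take everything given by first-order formulas in real polynomials and $\exp$. This covers the usual losses on finite samples, eigenvalues, and all $\ell_p$ and Schatten norms. Three standard facts are used \citep{vdD98}.
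\begin{itemize}
\item[(T1)] Suprema, inverses, compositions and derivatives of tame functions are tame.
\item[(T2)] A tame family of nonempty sets has a tame selection.
\item[(T3)] A tame $g:(a,\infty)\to\R$ is eventually monotone and $C^3$.
\end{itemize}
By (T3), $g$ has a limit in $[-\infty,\infty]$, and $(g')_+$ is integrable near $\infty$ if $g$ is bounded above. In particular, bounded tame curves have integrable speed near $\infty$. Ratios of derivatives also have limits, so by l'H\^opital's rule an equivalence $g\sim h$ between divergent tame functions can be differentiated.

\begin{assumption}\label{ass}
The risk $\cR$ and the norm are tame, $\cR$ is convex and $C^2$, and $\bar\cR$ is finite and not attained. Whenever $\cR(w)\le\cR(w_0)$, it holds that $\ip{y}{\nabla^2\cR(w)y}\le\beta\|y\|^2$ for all $y$. The steps are positive, $\sup_j\eta_j<2/\beta$, and $\tau_t\to\infty$. Either $\|\cdot\|=|\cdot|$ or $\eta_j\to0$.
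\end{assumption}

This assumption holds throughout. Put $f:=\cR-\bar\cR>0$; its gradient never vanishes. The profile $\phi$ is tame, convex, and strictly decreasing to $0$. Define
\[
 \psi(\eps):=\phi^{-1}(\eps)=\min\{\|w\|:f(w)\le\eps\},\qquad
 \rho(w):=\psi(f(w)),\qquad
 T(B):=\int_0^B\frac{ds}{|\phi'(s)|}.
\]
The clock is $b:=T^{-1}$. The \emph{effective norm} $\rho(w)\le\|w\|$ is the least norm at which the risk of $w$ can be achieved. Where $f$ is small, $\rho$ is $C^2$, and
\begin{equation}\label{eq:rho}
 \nabla\rho=-\frac{\nabla f}{|\phi'(\rho)|},\qquad
 \nabla^2\rho=-\frac{\nabla^2f}{|\phi'(\rho)|}+\psi''(f)\,\nabla f\,\nabla f^\top,\qquad\psi''\ge0 .
\end{equation}
Along the iterates, write
\[
 f_j:=f(w_j),\qquad\rho_j:=\rho(w_j),\qquad G_j:=\|\nabla f(w_j)\|_*,\qquad
 L_t:=\|w_0\|+\sum_{j<t}\eta_jG_j .
\]
Thus $L_t$ is the length of the path $0,w_0,\dots,w_t$, and $\rho_t\le\|w_t\|\le L_t$.

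\section{Problem structure}\label{sec:struct}

This section identifies the margin body, first in general and then for matrix data.

\begin{theorem}\label{thm:body}
As $\eps\to0$, the sets $K_\eps:=\{f\le\eps\}/\psi(\eps)$ converge to a closed convex set $K$ with $\min_{u\in K}\|u\|=1$. Changing to another tame norm only multiplies $K$ by a positive scalar.
\end{theorem}
\begin{proof}
For fixed $u$, the distance from $u$ to $K_\eps$ is a bounded tame function of $\eps$, so it has a limit. The limit is convex and $1$-Lipschitz in $u$, and $K_\eps$ converges to its zero set $K$. Each $K_\eps$ has minimum norm one, hence so does $K$. The ratio of the functions $\psi$ for two tame norms is tame and lies between positive constants, so it converges.
\end{proof}

To compute $K$, it suffices to find a scale $r(\eps)$ for which $\{f\le\eps\}/r(\eps)$ converges to a nonempty set $K'$ with $0\notin K'$. Then $K$ is a multiple of $K'$, and
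\begin{equation}\label{eq:identify}
 \psi(\eps)\sim r(\eps)\min_{u\in K'}\|u\|.
\end{equation}
Let $\ell$ be $\exp$ or $z\mapsto\ln(1+e^z)$. For symmetric $n\times n$ matrices $A_0,\dots,A_d$, \emph{matrix logistic regression} minimizes
\begin{equation}\label{eq:matrix}
 \cR(w):=\tr\ell(Z(w)),\qquad Z(w):=A_0+\cA w,\qquad\cA w:=\sum_{i=1}^dw^{(i)}A_i .
\end{equation}
This risk is tame, convex and $C^\infty$, with bounded Hessian on each sublevel set. For $\ell=\exp$ and suitably centered $A_i$, its logarithm is the objective used to fit a quantum Gibbs state to given moments \citep{KW17}. The following examples illustrate Theorem~\ref{thm:matrix} below.

\paragraph{Diagonal data.}
The choice $Z(w)=\diag(-y_i\ip{x_i}{w})_{i\le n}$ is ordinary logistic regression. \citet[Theorem 2.1]{JT18} split the sample into a maximal separable part and a remainder spanning a subspace $S$. The margin body is a multiple of
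\[
 \{u\in S^\perp:\ y_i\ip{x_i}{u}\ge1\text{ for all $i$ in the separable part}\},
\]
so its minimum-norm points are maximum margin predictors.

\paragraph{One off-diagonal entry.}
Take the Euclidean norm and
\[
 Z(w)=\begin{pmatrix}0&\delta&0\\ \delta&-w^{(1)}&0\\0&0&-w^{(2)}\end{pmatrix}.
\]
For $\delta=0$ the data are diagonal, and the limiting direction is $(1,1)/\sqrt2$. For $\delta\ne0$, the top eigenvalue is about $\delta^2/w^{(1)}$, so the excess risk has a polynomial tail even though the loss does not. The limiting direction becomes $(1,0)$, which has margin zero on the last example.

\paragraph{A chain.}
The entry $\delta$ can itself be a weight which must diverge in order to control another entry. Reaching excess risk $\eps$ then requires weights of order $\eps^{-1},\eps^{-3},\eps^{-7},\dots$, and no ray approaches the infimum.

\paragraph{General matrix data.}
Let $\cC:=\{X\succeq0:\ip{A_i}{X}=0\text{ for }1\le i\le d\}$. Let $E$ be the largest range of a matrix in $\cC$, and put $F:=E^\perp$. These spaces play the roles of the nonseparable and the separable examples. In the decomposition $E\oplus F$, write
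\[
 Z(w)=\begin{pmatrix}P(w)&Q(w)^\top\\Q(w)&N(w)\end{pmatrix}.
\]
The \emph{singularity degree} $k$ is the least length of a chain $\R^n=E_0\supset\dots\supset E_k=E$ for which there are $u_1,\dots,u_k$ such that the compression of $-\cA u_i$ to $E_{i-1}$ is positive semidefinite with kernel $E_i$. Such chains exist by facial reduction \citep{BW81,S00}. Indeed, if $E_{i-1}\supsetneq E$, then no matrix in $\cC$ has range $E_{i-1}$. Separation gives a nonzero semidefinite compression, and its kernel contains $E$ because it is orthogonal to $\cC$.

Let $\bar P$ be the value of $P(w)$ minimizing $\tr\ell(P(w))$, which exists and is unique by Lemma~\ref{lem:inf}. Define
\[
 \bar X:=\ell'(\bar P),\qquad V:=\{v:P(v)=\bar P\},\qquad U:=\{u:\cA u\text{ vanishes on }E\}.
\]
For $u\in U$, the \emph{margin matrix} $\Gamma(u)$ is the restriction of $-\cA u$ to $F$. When $F\ne0$, the condition $k=1$ says that $\Gamma(u)\succ0$ for some $u\in U$. Call the data \emph{uncoupled} if $Q(v)=0$ for some $v\in V$, and \emph{coupled} otherwise. Diagonal data are uncoupled, and have $k\le1$ by strict complementarity in linear programming. Lastly, for $u\in U$, set
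\[
 \Phi(u):=\inf_{v\in V}\ \sup_{M:E\to F}\ \tr\Big(\bar X\big(2M^\top Q(v)-M^\top\Gamma(u)M\big)\Big),
\]
where $M$ ranges over linear maps. If $\Gamma(u)\succ0$, the supremum equals $\tr(\bar XQ(v)^\top\Gamma(u)^{-1}Q(v))$. Thus $1/\Phi(u)$ is a kind of weighted harmonic mean of the margins, the \emph{harmonic margin}.

\begin{theorem}\label{thm:matrix}
The risk \eqref{eq:matrix} has infimum $\tr\ell(\bar P)$, which is attained if and only if $F=0$. Suppose $F\neq0$.
\begin{enumerate}
\item \textbf{(Degree one, uncoupled.)} $K$ is a multiple of $\{u\in U:\Gamma(u)\succeq I\}$, and
\[
 \psi(\eps)\sim\ln(1/\eps)/\gamma,\qquad\gamma:=\max\{\lambda_{\min}(\Gamma(u)):u\in U,\ \|u\|\le1\}>0 .
\]
\item \textbf{(Degree one, coupled.)} $K$ is a multiple of $\{u\in U:\Phi(u)\le1\}$, and
\[
 \psi(\eps)\sim\kappa/\eps,\qquad\kappa:=\min\{\Phi(u):u\in U,\ \|u\|\le1\}\in(0,\infty).
\]
\item \textbf{(Degree $k\ge2$.)} There are $c>0$ and rationals $p,q$ with $\psi(\eps)\sim c\,\eps^{-p}\ln(1/\eps)^q$, and
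\[
 \psi(\eps)=\Omega\big(\ln(1/\eps)^2/\eps\big),\qquad\psi(\eps)=O\big(\eps^{-(2^k-1)}\big).
\]
\end{enumerate}
For every $k\ge1$, some data of degree $k$ with $A_0=0$ have $\psi(\eps)\asymp\eps^{-(2^k-1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:struct}.

\section{Risk convergence}\label{sec:risk}

For a general risk, the scalar flow controls the excess risk as follows.

\begin{theorem}\label{thm:risk}
Under Assumption~\ref{ass},
\[
 T(\rho_t)\ge(1-o(1))\,\tau_t\qquad\text{and}\qquad f_t\le(1+o(1))\,\phi(b(\tau_t)).
\]
For gradient descent, $T(\rho_t)\sim\tau_t$, $\ f_t\sim\phi(b(\tau_t))$, and $G_t\sim|\phi'(\rho_t)|\sim\dot b(\tau_t)$.
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item The gradient of $\rho$ has dual norm nearly one or more (Lemma~\ref{lem:key}).
\item Hence $\rho_t$ grows as fast as the length of the path (Lemma~\ref{lem:length}).
\item The function $\rho$ is nearly concave (Lemma~\ref{lem:concave}). For gradient descent, this keeps the gradient norm of $\rho$ from rising again once it is close to one.
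\end{enumerate}
Two preliminary facts are proved in Appendix~\ref{app:risk}. The first collects the usual consequences of smoothness. The second allows small relative errors in time to be ignored.

\begin{lemma}\label{lem:step}
It holds that $f_j\downarrow0$, that $\eta_jG_j\to0$, and that $f_j-\eta_jG_j^2\le f\le f_j$ on the segment $[w_j,w_{j+1}]$. If $\hat G_j$ is the maximum of $\|\nabla f\|_*$ on this segment, then
\[
 f_j-f_{j+1}\ge\eta_j(1-\beta\eta_j/2)G_j^2,\qquad\hat G_j\le(1+\beta\eta_j)G_j .
\]
For gradient descent, $G_{j+1}\le\hat G_j=G_j$, and there is a constant $c_0$ with
\[
 f_j-f_{j+1}\ge\eta_jG_j\big(G_j-c_0(G_j-G_{j+1})\big).
\]
\end{lemma}

\begin{lemma}\label{lem:clock}
It holds that $\phi''(B)\to0$ as $B\to\infty$. If $\sigma\sim\tau\to\infty$, then
\[
 b(\sigma)\sim b(\tau),\qquad\dot b(\sigma)\sim\dot b(\tau),\qquad\phi(b(\sigma))\sim\phi(b(\tau)).
\]
\end{lemma}

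\subsection{The upper bound, in any norm}

For separable data and the exponential loss, the classical inequality is $\|\nabla\ln\cR\|_*\ge\gamma$, where $\gamma$ is the maximum margin. The following lemma replaces it. It places no restriction on $\|w\|$, so no prior bound on the iterates is needed.

\begin{lemma}\label{lem:key}
There are $B_0$ and a nonincreasing integrable $\omega:[B_0,\infty)\to(0,\infty)$ such that, whenever $\rho(w)\ge B_0$,
\[
 \lambda(w):=\frac{|\phi'(\rho(w))|}{\|\nabla f(w)\|_*}\le1+\omega(\rho(w))\,\|w\| .
\]
\end{lemma}
\begin{proof}
For large $s$, define the tame function
\[
 \omega_0(s):=\min\Big\{1,\ \sup_{\rho(w)=s}\frac{(\lambda(w)-1)_+}{\|w\|}\Big\}.
\]
By (T2), there is a tame curve $c$ with $\rho(c(s))=s$ on which the displayed quotient is at least $\omega_0(s)/2$. Put
\[
 \nu(s):=-\frac{\nabla f(c(s))}{\|\nabla f(c(s))\|_*}=\lambda(c(s))\nabla\rho(c(s)),\qquad h(s):=\ip{\nu(s)}{c(s)}.
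\]
All of these are $C^1$ for large $s$. Differentiating $\rho(c(s))=s$ gives $\ip{\nu}{c'}=\lambda(c)$.

Let $\bar w$ minimize $f$ over the ball of radius $s$. Then $f(\bar w)=f(c(s))$, so convexity gives $\ip{\nabla f(c(s))}{\bar w-c(s)}\le0$. Hence
\[
 h(s)\le\ip{\nu(s)}{\bar w}\le s .
\]
Since $h(s)-s$ is tame and bounded above, $(h'-1)_+$ is integrable near $\infty$. So is $\|\nu'\|_*$, since $\nu$ is tame and bounded. Now
\[
 \lambda(c)-1=h'-1-\ip{\nu'}{c}\le(h'-1)_++\|\nu'\|_*\|c\|,
\]
and $\|c(s)\|\ge s\ge1$. Therefore $\omega_0/2\le(h'-1)_++\|\nu'\|_*$ is integrable. The function $\omega(s):=\omega_0(s)+s^{-2}$ is tame, positive and integrable, hence eventually nonincreasing.
\end{proof}

\begin{lemma}\label{lem:length}
It holds that $L_t\sim\|w_t\|\sim\rho_t$, and $G_t\ge(1-o(1))|\phi'(\rho_t)|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}, $\rho_j\uparrow\infty$ and
\begin{equation}\label{eq:length}
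 L_{j+1}-L_j=\eta_jG_j\le(1+o(1))\frac{f_j-f_{j+1}}{\hat G_j}+e_j,\qquad e_j\ge0,\quad\sum_je_j<\infty .
\end{equation}
Here $e_j=0$ for vanishing steps, and $e_j=c_0\eta_j(G_j-G_{j+1})$ for gradient descent.

Each $s\in[\rho_j,\rho_{j+1}]$ is the value of $\rho$ at some point of $[w_j,w_{j+1}]$, and that point has norm at most $L_{j+1}$. Applying Lemma~\ref{lem:key} there gives, for large $j$,
\[
 f_j-f_{j+1}=\int_{\rho_j}^{\rho_{j+1}}|\phi'(s)|\,ds\le\hat G_j\int_{\rho_j}^{\rho_{j+1}}\big(1+\omega(s)L_{j+1}\big)\,ds .
\]
Given a small $\delta>0$, choose $t_0$ so that $\int_{\rho_{t_0}}^\infty\omega\le\delta$, and so that the $o(1)$ in \eqref{eq:length} is at most $\delta$ from $t_0$ on. Summing over $t_0\le j<t$,
\[
 L_t\le O(1)+(1+\delta)(\rho_t+\delta L_t).
\]
Thus $\limsup L_t/\rho_t\le1$, which proves the first claim. As $\omega$ is nonincreasing and integrable, $s\,\omega(s)\to0$. Hence $\omega(\rho_t)\|w_t\|\to0$, and Lemma~\ref{lem:key} gives the second claim.
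\end{proof}

To convert this into a bound on time, note that monotonicity of $|\phi'|$ implies
\begin{equation}\label{eq:time}
 \frac{f_j-f_{j+1}}{\phi'(\rho_j)^2}\le T(\rho_{j+1})-T(\rho_j)\le\frac{f_j-f_{j+1}}{\phi'(\rho_{j+1})^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:risk}: the upper bound for vanishing steps]
By Lemmas~\ref{lem:step} and \ref{lem:length}, the left side of \eqref{eq:time} is at least $(1-o(1))\eta_j$. Summing gives $T(\rho_t)\ge(1-o(1))\tau_t$. Since $f_t=\phi(b(T(\rho_t)))$ and $\phi\circ b$ decreases, Lemma~\ref{lem:clock} bounds $f_t$.
\end{proof}

\subsection{The exact rate of gradient descent}

In this subsection the norm is Euclidean. Lemma~\ref{lem:length} shows that $|\nabla\rho(w_j)|$ is close to one on average. This is too weak when $\phi$ decays exponentially, because the elapsed time is then dominated by a vanishing final fraction of the path. The next lemma gives the missing control.

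\begin{lemma}\label{lem:concave}
For large $s$, let $\Omega_s:=\{w:\rho(w)=s,\ |w|\le2s,\ |\nabla\rho(w)|\le3\}$. There is a positive, nonincreasing, integrable $\tilde\omega$ such that $\nabla^2\rho\preceq\tilde\omega(s)I$ on $\Omega_s$. Moreover, $\ip{\nabla\rho(w)}{w}/s\to1$ uniformly over $w\in\Omega_s$ as $s\to\infty$.
\end{lemma}
\begin{proof}
The set $\Omega_s$ is compact. It contains the constrained optimum of norm $s$, since the nonnegative function $|w|-\rho(w)$ vanishes there, which forces $|\nabla\rho|=1$.

Let $c(s)\in\Omega_s$ be any tame curve, and put $g:=\nabla\rho(c)$ and $H:=\nabla^2\rho(c)$. For large $s$, $\ip{g}{c'}=1$ and $Hc'=g'$. As $g$ is bounded, $|g'|$ is integrable. As $|c|\le2s$, the vectors $c'(s)$ and $c(s)/s$ have the same finite limit. In particular $\ip{g}{c}/s\to1$. Choosing $c(s)$ to maximize the deviation from $1$ proves the second claim.

For a unit vector $y$, put $\alpha:=\ip{g}{y}$. Then $y-\alpha c'$ is orthogonal to $g$, and by \eqref{eq:rho} the form $H$ is nonpositive on such vectors. Expanding,
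\[
 \ip{y}{Hy}\le2\alpha\ip{g'}{y}-\alpha^2\ip{g'}{c'}=O(|g'|).
\]
Choose $c(s)$ to maximize $\lambda_{\max}(\nabla^2\rho)$ over $\Omega_s$. Then $\tilde\omega(s):=\lambda_{\max}(H(s))_++s^{-2}$ is tame and integrable, hence eventually nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk} for gradient descent]
The main claim is that $m_j:=|\nabla\rho(w_j)|=G_j/|\phi'(\rho_j)|$ tends to $1$. Lemma~\ref{lem:length} gives $\liminf m_j\ge1$. Convexity of $\phi$ gives $f_j-f_{j+1}\le|\phi'(\rho_j)|(\rho_{j+1}-\rho_j)$, so by \eqref{eq:length},
\[
 L_{j+1}-L_j\le(1+o(1))(\rho_{j+1}-\rho_j)/m_j+e_j .
\]
Since $L_t\ge\rho_t\to\infty$, it follows that $\liminf m_j=1$.

Consider a large $j$ with $m_j\le2$. On $[w_j,w_{j+1}]$, the value of $f$ lies below $f_j$ by at most $\eta_jG_j^2=O(\phi'(\rho_j)^2)$. The function $\eps\mapsto\phi'(\psi(\eps))^2$ has derivative $2\phi''(\psi(\eps))$, which tends to $0$ with $\eps$. Consequently,
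\begin{equation}\label{eq:slow}
 \phi'(\rho(w))\sim\phi'(\rho_j)\quad\text{uniformly over }w\in[w_j,w_{j+1}].
\end{equation}
Every such $w$ thus has $|\nabla\rho(w)|\le3$, and also $|w|\le L_{j+1}\le2\rho_j\le2\rho(w)$. So Lemma~\ref{lem:concave} applies on the segment.

The update is $w_{j+1}=w_j+\hat\eta_j\nabla\rho(w_j)$, with $\hat\eta_j:=\eta_j|\phi'(\rho_j)|$. If $H_j$ is the average of $\nabla^2\rho$ over the segment, then $\nabla\rho(w_{j+1})=(I+\hat\eta_jH_j)\nabla\rho(w_j)$. By \eqref{eq:rho}, \eqref{eq:slow} and Lemma~\ref{lem:concave},
\[
 -(1+o(1))\beta\eta_jI\preceq\hat\eta_jH_j\preceq\hat\eta_j\tilde\omega(\rho_j)I .
\]
Since $\sup_j\beta\eta_j<2$, this shows that for all large $j$,
\[
 m_j\le2\quad\Longrightarrow\quad m_{j+1}\le\big(1+\hat\eta_j\tilde\omega(\rho_j)\big)m_j .
\]
The errors are summable. Indeed, for all large $j$, $\hat\eta_j=\eta_jG_j/m_j\le2(L_{j+1}-L_j)$ and $\rho_j\ge L_{j+1}/2$, so
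\[
 \hat\eta_j\tilde\omega(\rho_j)\le2\int_{L_j}^{L_{j+1}}\tilde\omega(x/2)\,dx .
\]
Given a small $\delta>0$, start from a sufficiently late index with $m_j\le1+\delta$. By induction, all later terms are at most $(1+\delta)e^\delta$. Hence $m_j\to1$.

Now \eqref{eq:slow} holds along the whole sequence, so $G_{j+1}\sim G_j$. Lemma~\ref{lem:step} then gives $f_j-f_{j+1}\sim\eta_jG_j^2$, and \eqref{eq:time} gives $T(\rho_{j+1})-T(\rho_j)\sim\eta_j$. Thus $T(\rho_t)\sim\tau_t$. The other claims follow from Lemma~\ref{lem:clock}, since $f_t=\phi(b(T(\rho_t)))$ and $|\phi'(\rho_t)|=\dot b(T(\rho_t))$.
\end{proof}

\section{Parameter convergence}\label{sec:param}

Let $K^\star:=\{u\in K:\|u\|=1\}$ be the set of minimum-norm points of the margin body. If the norm is strictly convex, this is a single point $\bar u$.

\begin{theorem}\label{thm:param}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
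\item \textbf{(Any norm.)} $L_t\sim\|w_t\|\sim\rho_t\sim b(\tau_t)$, and all limit points of $w_t/\|w_t\|$ and $\bar w_t/\|\bar w_t\|$ lie in $K^\star$.
\item \textbf{(Gradient descent.)} $w_t=(\bar u+o(1))\,b(\tau_t)$ and $-\nabla\cR(w_t)=(\bar u+o(1))\,\dot b(\tau_t)$.
\end{enumerate}
\end{theorem}

\subsection{General risks}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
The point $w_t/\rho_t$ lies in $K_{f_t}$, and its norm tends to $1$ by Lemma~\ref{lem:length}. Likewise $\|\bar w_t\|=\rho(\bar w_t)=\|w_t\|$, so $\bar w_t/\|\bar w_t\|\in K_{f(\bar w_t)}$. Theorem~\ref{thm:body} gives the claim about limit points.

Theorem~\ref{thm:risk} and Lemma~\ref{lem:clock} give $\rho_t\ge(1-o(1))b(\tau_t)$, and $\rho_t\sim b(\tau_t)$ for gradient descent. For the upper bound with vanishing steps, fix a large $t_0$. By Cauchy--Schwarz,
\[
 (L_t-L_{t_0})^2\le\Big(\sum_{j=t_0}^{t-1}\frac{\eta_jG_j^2}{|\phi'(\rho_j)|}\Big)\Big(\sum_{j=t_0}^{t-1}\eta_j|\phi'(\rho_j)|\Big).
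\]
The first sum is at most $(1+o(1))\rho_t$, because
\[
 \eta_jG_j^2\sim f_j-f_{j+1}\le|\phi'(\rho_j)|(\rho_{j+1}-\rho_j).
\]
In the second sum, $|\phi'(\rho_j)|=\dot b(T(\rho_j))\le(1+o(1))\dot b(\tau_{j+1})$, by Theorem~\ref{thm:risk}, Lemma~\ref{lem:clock} and monotonicity of $\dot b$. That sum is therefore at most $(1+o(1))b(\tau_t)$. As $L_t\sim\rho_t$, it follows that $\rho_t\le(1+o(1))b(\tau_t)$.

For gradient descent, it remains to find the direction of the gradient. Theorem~\ref{thm:risk} gives $|\nabla\rho(w_t)|\to1$, so eventually $w_t\in\Omega_{\rho_t}$. Since $w_t/\rho_t\to\bar u$, Lemma~\ref{lem:concave} gives $\ip{\nabla\rho(w_t)}{\bar u}\to1$. Hence $\nabla\rho(w_t)\to\bar u$. Finally, $-\nabla\cR(w_t)=|\phi'(\rho_t)|\nabla\rho(w_t)$.
\end{proof}

\begin{remark}
The agreement with the regularization path is relative to $\|w_t\|$. For separable logistic regression, \citet{WBTY25} conjectured that the absolute distance between the two paths tends to zero or to infinity. A finite positive limit also occurs. Run gradient descent from $0$, with a constant step, on
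\[
 \cR(w)=\ell(-w^{(1)})+\ell(-2w^{(1)}-w^{(2)}).
\]
Here $\bar u=(1,0)$ and $\gamma=1$, so $w_t^{(1)}\sim\ln t$ by Corollary~\ref{cor:matrix} below. The increments of $w_t^{(2)}$ are positive and at most $t^{-2+o(1)}$, so $w_t^{(2)}\to c\in(0,\infty)$. A nonzero constrained optimum $\bar w$ is a positive multiple of $-\nabla\cR(\bar w)$, which gives $0<\bar w^{(2)}\le2\bar w^{(1)}\exp(-\bar w^{(1)})$. The regularization path is thus asymptotic to the first axis, and its distance from $w_t$ tends to $c$.
\end{remark}

\subsection{Matrix logistic regression}

Combining the general law with Theorem~\ref{thm:matrix} gives the last part of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:matrix}
Let $\cR$ be given by \eqref{eq:matrix}, and suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item \textbf{(Degree one, uncoupled.)} $\|w_t\|\sim\ln(\tau_t)/\gamma$, and $f_t\le(1+o(1))/(\gamma^2\tau_t)$ with equality for gradient descent. Limit directions maximize $\lambda_{\min}(\Gamma(u))$ over the unit ball of $U$.
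\item \textbf{(Degree one, coupled.)} $\|w_t\|\sim(3\kappa\tau_t)^{1/3}$ and $f_t\sim(\kappa^2/(3\tau_t))^{1/3}$. Limit directions minimize $\Phi$ over the unit ball of $U$.
\item \textbf{(Degree $k\ge2$.)} For constants $c_1,c_2>0$ depending only on the risk and the norm,
\[
 \|w_t\|\sim c_1\big(\tau_t^p\ln(\tau_t)^q\big)^{1/(2p+1)},\qquad
 f_t\sim c_2\big(\ln(\tau_t)^{2q}/\tau_t\big)^{1/(2p+1)} .
\]
\end{enumerate}
In all cases $f_t=O(\tau_t^{-1/(2^{k+1}-1)})$, and for each $k$ some data attain this rate. For every limit direction $u$, the matrix $-\cA u$ is nonzero and positive semidefinite, so $u$ is a first step of facial reduction.
\end{corollary}
\begin{proof}
The value $\eps=\phi(b(\tau))$ is determined by $\tau=T(\psi(\eps))=\int_\eps^{\phi(0)}\psi'(x)^2\,dx$. Differentiating the three equivalences for $\psi$ in Theorem~\ref{thm:matrix} gives, respectively,
\[
 \tau\sim\frac1{\gamma^2\eps},\qquad\tau\sim\frac{\kappa^2}{3\eps^3},\qquad
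 \tau\sim\frac{c^2p^2}{2p+1}\cdot\frac{\ln(1/\eps)^{2q}}{\eps^{2p+1}} .
\]
Solve for $\eps$ and for $b(\tau)=\psi(\eps)$, and apply Theorems~\ref{thm:risk} and \ref{thm:param}. In the last two cases $\psi$ is regularly varying with nonzero index. Hence $\psi(f_t)=\rho_t\sim b(\tau_t)$ implies $f_t\sim\phi(b(\tau_t))$ in every norm. The worst-case rate corresponds to $(p,q)=(2^k-1,0)$.

For the final claim, $Z(w)$ is bounded above on sublevel sets, so $\cA u\preceq0$ for $u\in K$. Also $\cA u\ne0$, because $K+\ker\cA=K$ and $0\notin K$.
\end{proof}

\section{Related work}\label{sec:related}

The starting point is the analysis of \citet{JT18}. They measure progress by $\ln(\cR-\bar\cR)$ and compare it with the length of the path, using a gradient bound from margin duality. Lemma~\ref{lem:length} follows that plan, with $\psi$ in place of the logarithm and Lemma~\ref{lem:key} in place of duality. Their bounds hold at finite times and also locate the offset of the ray. The results here are asymptotic, but exact to leading order and free of assumptions on the form of the risk.

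For separable data and exponential tails, margin maximization is known for boosting with shrinkage \citep{ZY05,T13}, gradient descent \citep{SHNGS18}, and steepest descent \citep{GLSS18,FST25}. \citet{NLGSSS19} describe the growth of the norm by a scalar differential equation for separable data and a family of rapidly decaying losses. The clock generalizes this idea. The view of boosting as an approximate regularization path is due to \citet{RZH04}; at finite times the two paths can differ \citep{HTTW07}.

The closest general result is that of \citet{JDST20}. For linear predictors with a general convex loss, they show that gradient descent and the $\ell_2$ regularization path have the same limiting direction if either has one. One of the two implications holds for general convex functions. Their argument is Euclidean and does not determine the speed. \citet{SGAA23} extend it to mirror descent, and \citet{WBTY25} compare the two Euclidean paths at finite times, up to constant factors. \citet{HS24} find the direction and speed of gradient descent when the gradient norm is bounded away from zero, which forces $\inf\cR=-\infty$. \citet{DST22} develop a general theory of minimizers at infinity.

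Tameness was used by \citet{JT20} to prove directional convergence for homogeneous networks, and \citet{DJK26} prove it for all tame Euclidean gradient flows. The latter result needs no convexity, but concerns the existence of the limit rather than its value or the rate. Bounding a gradient along the worst tame curve is the method of \citet{K98}, which \citet{DD17} apply to moving sets. The addition in Lemma~\ref{lem:key} is the comparison $h(s)\le s$ with the regularization path. It yields the sharp constant, on unbounded level sets and in any tame norm.

Facial reduction is due to \citet{BW81}. The singularity degree and the associated error bound exponent $2^{-k}$ are due to \citet{S00}. The extremal data in Appendix~\ref{app:struct} adapt his example, and the repeated squaring there is the mechanism studied by \citet{PT24}. The formula for $\Phi$ is second-order eigenvalue perturbation. A different noncommutative analogue of the exponential loss, the Kempf--Ness function, retains logarithmic growth \citep{L26}.

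Several questions remain. No rate is given for the $o(1)$ terms. In non-Euclidean norms the steps are required to vanish, and the risk bound is not shown to be tight for rapidly decaying profiles. For $k\ge2$, the body $K$ and the exponents $(p,q)$ are shown to exist, but no formula for them is given.

\appendix

\section{Omitted proofs from Section~\ref{sec:struct}}\label{app:struct}

Write $\Lambda:=\ln(1/\eps)$, and let $\Pi_E,\Pi_F$ be the orthogonal projections onto $E,F$. The function $Z\mapsto\tr\ell(Z)$ is strictly convex and increasing in the semidefinite order, with gradient $\ell'(Z)$.

\begin{lemma}\label{lem:inf}
The matrix $\bar P$ exists and is unique, and $\ip{\bar X}{P(w)-\bar P}=0$ for all $w$. Let $(e_a)$ be an orthonormal eigenbasis of $\bar P$, with eigenvalues $z_a$, and let $D_a(z):=\ell(z)-\ell(z_a)-\ell'(z_a)(z-z_a)\ge0$. Then $\bar\cR=\tr\ell(\bar P)$, and with $Z=Z(w)$,
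\begin{equation}\label{eq:gap}
 f(w)=\sum_a\ip{e_a}{D_a(Z)e_a}+\tr(\Pi_F\ell(Z)).
\end{equation}
The infimum is attained if and only if $F=0$. Otherwise $\psi(\eps)=O(\eps^{-(2^k-1)})$.
\end{lemma}
\begin{proof}
Take $X_0\in\cC$ with range $E$. The inner product of $X_0|_E\succ0$ with $P(w)$ does not depend on $w$. Hence $P(w)$ is bounded wherever it is bounded above, in particular on sublevel sets of $\tr\ell(P(w))$. So $\bar P$ exists, and it is unique by strict convexity. First-order optimality gives $\ip{\bar X}{P(w)-\bar P}=0$. By this identity, the right side of \eqref{eq:gap} equals $\cR(w)-\tr\ell(\bar P)$. It vanishes on $V$ if $F=0$, and it is positive everywhere if $F\ne0$.

Suppose $F\ne0$. Fix $v\in V$ and a chain $(E_i,u_i)_{i\le k}$. For small $\eps$, put
\[
 Y:=(\bar P+\eps I)\oplus(-\Lambda I),\qquad M_i:=Y-Z\Big(v+\sum_{l>i}r_lu_l\Big).
\]
The scalars $r_k,\dots,r_1$ are chosen in turn so that the compression of $M_i$ to $E_i$ is at least $\delta_iI$, where $\delta_i:=2^{i-k}\eps$. This holds for $i=k$.

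Suppose it holds for $i$. Split the compression of $M_i$ to $E_{i-1}$ into blocks $M^{11},M^{12},M^{22}$, according to $E_i$ and its complement. Passing to $M_{i-1}$ changes only $M^{22}$, to which it adds $r_i$ times a fixed positive definite matrix. By the Schur complement, it suffices to take $r_i$ at least a constant times
\[
 \delta_i+|M^{22}|+|M^{12}|^2/\delta_i .
\]
For $i=k$, $|M^{12}|=O(1)$ and $|M^{22}|=O(\Lambda)$, so $r_k\asymp1/\eps$ works. For $i<k$, both are $O(r_{i+1})$, so $r_i\asymp r_{i+1}^2/\eps$ works. The resulting point $w$ has $\|w\|=O(\eps^{-(2^k-1)})$ and $Z(w)\preceq Y$. Therefore $\cR(w)\le\tr\ell(Y)=\tr\ell(\bar P)+O(\eps)$.
\end{proof}

From here on $F\ne0$. Fix $\mu$ so that every $z_a\le\mu-1$, and so that $W:=\{w:Z(w)\preceq(\mu-1)I\}$ contains $\{f\le1\}$. For $w\in W$, let $\zeta(w)$ be the $(\dim E+1)$-th largest eigenvalue of $Z=Z(w)$, and let
\[
 \chi(w):=\sum_a\big|(\mu I-Z)^{-1/2}(Z-z_aI)e_a\big|^2 .
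\]
Both functions are semialgebraic.

\begin{lemma}\label{lem:blocks}
If $f(w)\le\eps\le1$, then
\[
 |P(w)-\bar P|=O(\sqrt\eps),\qquad|Q(w)|^2=O\big(\eps(1+\|w\|)\big),\qquad N(w)\preceq(1-\Lambda)I .
\]
Moreover, $f\asymp\chi+e^\zeta$ at all points of $W$ where either side is sufficiently small.
\end{lemma}
\begin{proof}
On $z\le\mu-1$, it holds that $D_a(z)\asymp(z-z_a)^2/(\mu-z)$, because the ratio is continuous and positive, with positive finite limits at $z_a$ and at $-\infty$. So on $W$ the sum in \eqref{eq:gap} is $\asymp\chi$, and $\chi=O(f)$.

As noted above, $P$ is bounded on $W$. The bound on $P-\bar P$ therefore follows from
\[
 |\ip{e_{a'}}{(Z-z_aI)e_a}|^2\le\ip{e_{a'}}{(\mu I-P)e_{a'}}\,\chi .
\]
The bound on $Q$ follows from $|Qe_a|^2\le|(Z-z_aI)e_a|^2\le|\mu I-Z|\,\chi$. For a unit vector $x\in F$, Jensen's inequality and \eqref{eq:gap} give $\ell(\ip{x}{Zx})\le\ip{x}{\ell(Z)x}\le\eps$. Hence $\exp\ip{x}{Zx}\le2\eps$, which bounds $N$.

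For the last claim, fix $z_-$ smaller than every $z_a$. Let $\Pi_-$ be the spectral projection of $Z$ for $(-\infty,z_-]$, and $\Pi_+:=I-\Pi_-$. Then $\tr(\Pi_E\Pi_-)=O(\chi)$ and $\tr(\Pi_F\Pi_+)=O(f)$. Also
\[
 \tr(\Pi_F\Pi_+)-\tr(\Pi_E\Pi_-)=\rank\Pi_+-\dim E .
\]
If $f$ is small, this integer is zero. If $\chi+e^\zeta$ is small, the integer is nonpositive and at least $-O(\chi)$, so again it is zero. In either case both traces are $O(\chi)$. Since $\ell(Z)$ is bounded,
\[
 \tr(\Pi_F\ell(Z))=\tr(\Pi_-\ell(Z))+O(\chi),\qquad\tr(\Pi_-\ell(Z))\asymp e^\zeta .
\]
With \eqref{eq:gap} and $\chi=O(f)$, this gives both $f=O(\chi+e^\zeta)$ and $\chi+e^\zeta=O(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Lemma~\ref{lem:inf} gives the opening claim. The cases are treated in order.

\emph{Degree one, uncoupled.} By \eqref{eq:identify}, it suffices to show that $\{f\le\eps\}/\Lambda$ converges to $K':=\{u\in U:\Gamma(u)\succeq I\}$. Take $v\in V$ with $Q(v)=0$. For $u\in K'$,
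\[
 Z(v+(\Lambda+c)u)=\bar P\oplus\big(N(v)-(\Lambda+c)\Gamma(u)\big),
\]
which has excess risk at most $\eps$ for a suitable constant $c$. Conversely, suppose $f(w)\le\eps\to0$ and $w/\Lambda\to u$ along a sequence. By Lemma~\ref{lem:blocks}, $P(w)$ and $Q(w)$ are bounded, so $u\in U$. The bound on $N(w)$ gives $\Gamma(u)\succeq I$.

\emph{Degree one, coupled.} Here $E\ne0$, so $\Phi(u)<\infty$ implies $\Gamma(u)\succeq0$. The function $\Phi$ is homogeneous of degree $-1$, and does not increase when $\Gamma(u)$ increases. Also $\Phi(0)=\infty$ by coupling, and $\Phi(u_1)<\infty$ for any $u_1\in U$ with $\Gamma(u_1)\succ0$. By \eqref{eq:identify}, it suffices to show that $\eps\{f\le\eps\}$ converges to $K':=\{u\in U:\Phi(u)\le1\}$.

First take $u\in K'$. Approximating $u$ by $(1+\delta)u+\delta u_1$, one may assume that $\Gamma:=\Gamma(u)\succ0$ and that $\theta:=\tr(\bar XQ^\top\Gamma^{-1}Q)<1$, where $Q=Q(v)$ for some $v\in V$. For $\theta'\in(\theta,1)$, the Schur complement gives
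\[
 Z(v+u/\eps)\preceq\Big(\bar P+\frac{\eps}{\theta'}Q^\top\Gamma^{-1}Q\Big)\oplus\Big(N(v)-\frac{1-\theta'}{\eps}\Gamma\Big).
\]
Hence $f(v+u/\eps)\le\eps\theta/\theta'+O(\eps^2)\le\eps$ for small $\eps$.

Conversely, suppose $f(w)\le\eps\to0$ and $\eps w\to u$ along a sequence. By Lemma~\ref{lem:blocks}, $P(w)\to\bar P$ and $Q(w)$ is bounded. So $u\in U$ and $\eps N(w)\to-\Gamma(u)$. The image of the affine map $(P,Q)$ is closed, so along a subsequence $Q(w)\to Q(v)$ for some $v\in V$. Given $M:E\to F$, consider the isometry
\[
 J:=\begin{pmatrix}I\\ \eps M\end{pmatrix}(I+\eps^2M^\top M)^{-1/2}.
\]
It satisfies
\[
 J^\top Z(w)J=P(w)+\eps\big(M^\top Q(v)+Q(v)^\top M-M^\top\Gamma(u)M\big)+o(\eps).
\]
As $\ell$ is positive and increasing, eigenvalue interlacing and then convexity give
\[
 \eps\ge f(w)\ge\tr\ell(J^\top Z(w)J)-\tr\ell(\bar P)\ge\ip{\bar X}{J^\top Z(w)J-\bar P}.
\]
Recall that $\ip{\bar X}{P(w)-\bar P}=0$. Dividing by $\eps$, passing to the limit and maximizing over $M$ gives $\Phi(u)\le1$.

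\emph{Degree $k\ge2$: bounds.} The upper bound is in Lemma~\ref{lem:inf}. For the lower bound, let $f(w)\le\eps$. The space $U$ is the kernel of the linear part of $(P,Q)$, and $P(w)$ is bounded. So some $u\in U$ has $|w-u|=O(1+|Q(w)|)$. By Lemma~\ref{lem:blocks},
\[
 \Gamma(u)\succeq\big(\Lambda-O(1+|Q(w)|)\big)I .
\]
Since $k\ne1$, $\Gamma(u)$ is not positive definite. Thus $|Q(w)|=\Omega(\Lambda)$, and Lemma~\ref{lem:blocks} gives $\|w\|=\Omega(\Lambda^2/\eps)$.

\emph{Degree $k\ge2$: exponents.} For $x>0$ and $y\in\R$, define the semialgebraic function
\[
 \Psi(x,y):=\inf\{|w|:w\in W,\ \chi(w)\le x,\ \zeta(w)\le-y\},
\]
and put $\Psi_0(\eps):=\Psi(\eps,\ln(1/\eps))$. By Lemma~\ref{lem:blocks}, $\Psi$ is finite, and for some constant $C$ and all small $\eps$,
\[
 \Psi_0(C\eps)/C\le\psi(\eps)\le C\,\Psi_0(\eps/C).
\]
The graph of $\Psi$ lies in the zero set of a nonzero polynomial. Hence a nontrivial linear combination of distinct monomials $\eps^i\Lambda^j\Psi_0(\eps)^l$ vanishes identically. Ratios of these monomials are tame, so they have limits, and at least two monomials must share the largest order of magnitude. These two have different $l$, because distinct monomials $\eps^i\Lambda^j$ have different orders. It follows that $\Psi_0\asymp\eps^{-p}\Lambda^q$ with $p,q$ rational, and the same holds for $\psi$. The ratio $\psi/(\eps^{-p}\Lambda^q)$ is tame, so it converges.

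\emph{Extremal data.} Let $d=k+1$. Let $Z'(w)$ be the symmetric matrix, indexed by $0,\dots,k$, whose only nonzero entries are
\[
 Z'_{ii}=-w^{(i)},\qquad Z'_{0i}=Z'_{i0}=w^{(i+1)}\qquad(1\le i\le k).
\]
Put $Z(w):=Z'(w)\oplus\diag(w^{(d)},-w^{(d)},-w^{(d)})$. The cone $\cC$ contains $\diag(1,0,\dots,0)\oplus\diag(2,1,1)$. The first $k$ coordinate vectors of $\R^d$ form a chain which removes the indices $1,\dots,k$ in turn. So $E$ is the range of this matrix, and the degree is at most $k$.

The function $g(x):=\ell(x)+2\ell(-x)$ has a unique minimizer $x^\star>0$, and $\bar\cR=\ell(0)+g(x^\star)$. Since $\lambda_{\max}(Z')\ge0$ and $\ell'(0)\ge1/2$, the bound $f(w)\le\eps$ implies $Z'(w)\preceq2\eps I$, and $w^{(d)}\ge x^\star/2$ for small $\eps$. The $2\times2$ principal minors of $2\eps I-Z'(w)$ give
\[
 2\eps\,(w^{(i)}+2\eps)\ge(w^{(i+1)})^2\qquad(1\le i\le k).
\]
Hence $w^{(1)}=\Omega(\eps^{-(2^k-1)})$. By the upper bound in Lemma~\ref{lem:inf}, the degree is exactly $k$, and $\psi\asymp\eps^{-(2^k-1)}$.
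\end{proof}

\section{Omitted proofs from Section~\ref{sec:risk}}\label{app:risk}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Suppose inductively that $f_j\le f_0$. Let $\theta$ be the largest number in $[0,\eta_j]$ with $f(w_j-\theta G_jd_j)\le f_j$. It is positive, and by convexity $f\le f_j$ on the corresponding segment. Taylor's theorem there gives
\[
 f(w_j-\theta G_jd_j)\le f_j-\theta(1-\beta\theta/2)G_j^2<f_j .
\]
So $\theta=\eta_j$, which proves the descent inequality. The lower bound on $f$ along the segment is convexity. The Hessian is positive semidefinite, so Cauchy--Schwarz gives $\|\nabla^2f\,y\|_*\le\beta\|y\|$ on the segment, and this bounds $\hat G_j$. Summing the descent inequality gives $\sum_j\eta_jG_j^2<\infty$, whence $\eta_jG_j\to0$.

Suppose $f_j\not\to0$. Then there are $z$ and $\delta>0$ with $f_j\ge f(z)+\delta$ for all $j$, and convexity gives $G_j\ge\delta/(L_j+\|z\|)$. Therefore
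\[
 \sum_{j<t}\eta_jG_j^2\ge\delta\sum_{j<t}\frac{L_{j+1}-L_j}{L_j+\|z\|}\ge\delta\ln\frac{L_t+\|z\|}{L_0+\|z\|}.
\]
So $L_t$ is bounded, and $G_j$ is bounded away from $0$. Since $\tau_t\to\infty$, this contradicts $\sum_j\eta_jG_j^2<\infty$.

For gradient descent, put $g:=\nabla f(w_j)$. For $\theta\in[0,\eta_j]$, one has $\nabla f(w_j-\theta g)=(I-\theta H)g$, where $H$ is an average of Hessians and $0\preceq H\preceq\beta I$. This gives $\hat G_j=G_j$. Take $\theta=\eta_j$ and $a:=\eta_j\ip{g}{Hg}$. Then
\[
 2G_j(G_j-G_{j+1})\ge G_j^2-G_{j+1}^2\ge(2-\beta\eta_j)a ,
\]
while convexity gives $f_j-f_{j+1}\ge\eta_j\ip{\nabla f(w_{j+1})}{g}=\eta_j(G_j^2-a)$. So $c_0:=2/(2-\beta\sup_j\eta_j)$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
The function $\phi''$ is tame and integrable near $\infty$, so it tends to $0$.

Let $g>0$ be any tame function which tends to $0$ at $\infty$. Eventually $-g/g'$ is positive, so the limit of its derivative $-1+gg''/g'^2$ cannot be negative. Thus $gg''\ge g'^2/2$ eventually. Applying this to $g=\phi$ and $g=-\phi'$ gives, for large arguments,
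\[
 \frac{\phi'^2}{\phi}\le2\phi'',\qquad\Big(\frac1{\phi''}\Big)'\ge\frac1{2|\phi'|}=\frac{T'}2 .
\]
Integrating the second inequality shows that $T\phi''$ is bounded near $\infty$. By the first, so is $T\phi'^2/\phi$. Evaluated at $b(\tau)$, these two quantities are the absolute values of the derivatives of $\ln\dot b$ and $\ln\phi(b)$ with respect to $\ln\tau$. The corresponding derivative of $\ln b$ lies in $[0,1]$, since $b$ is increasing and concave with $b(0)=0$. All three derivatives are bounded, which proves the claim.
\end{proof}

\end{document}
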